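# Fixed Gaussian Worlds Hide the Representation Phase from Action Statistics at Every Growth Exponent Between 1/2 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary linear Gaussian world with finitely many actions, the sign of a spectral gap decides whether a whitened, dimension-matched predictive encoder recovers the state. A recent paper shows that two behavior laws on five-step action words can agree on any three positions and still have opposite signs. We determine how this number of positions can grow with the horizon $L$ when the world and the required size of the gap are fixed. The growth exponent, defined as an upper limit, is either $0$ or lies in $[1/2,1]$, and all of these values occur. In dimension two, the exponents are exactly $0$, $1/2$ and $1$. In dimension three, an explicit four-action world has laws that agree on any $cL^{2/3}$ positions and on the linear prediction operator, yet have gaps above $1/50$ and below $-1/50$. Agreement on $CL^{2/3}$ positions excludes such a pair. Changing one rotation angle moves the exponent through all of $[2/3,1]$. In higher dimensions, every rational exponent in $(1/2,1)$ occurs with matching bounds at all large horizons. These worlds contain actions of norm one, as any world with positive exponent must.

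## 1 Introduction

A predictive encoder inherits a preference from the policy that collected its data. Anonymous (2026), which we call the source paper, makes this precise for controlled Gaussian worlds. Each distribution $q$ over action sequences has a gap $\Delta(q)$. If the gap is positive, the optimal whitened encoders of the state's dimension are the orthogonal maps of the state. If it is negative, a nonlinear encoder does better. These are the two *representation phases*.

The source paper also shows that an audit of the policy can miss the phase. Its Proposition 2 gives two laws on words of length five that agree on any three positions and on the linear prediction operator. Their gaps lie above $1/50$ and below $-1/50$. Its Theorem 18 extends the agreement to $L-2$ positions at horizon $L$, but for long words it concludes only that the quadratic prediction operators differ. The actions in that construction are strict contractions, so every gap tends to zero exponentially in $L$.

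We ask how far the phase separation itself extends: *in one fixed world, on how many positions can two laws agree while their gaps have opposite signs and stay bounded away from zero?*

Two answers are easy to anticipate. If a single action anywhere in the word can erase the state, the audit faces an OR function, which can be hidden from about $\sqrt L$ positions. If actions can freely reflect the state, it faces a parity, which can be hidden from nearly all positions. We show that these are the only two rates in the plane, up to logarithms. A third dimension allows reflections that are almost lossless only at special times. The rate then depends on how often those times occur, which is a question of Diophantine approximation.

### 1.1 Contributions and roadmap

The *audit order* $R_\varepsilon(L)$ is the number of positions whose joint statistics are needed to distinguish $\Delta\ge\varepsilon$ from $\Delta\le-\varepsilon$ in a known world. Theorem 1 lists its possible growth exponents. Three results combine to prove it.

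**A square-root lower bound in every world (Section 3.2).** If both phases occur at horizon $L$ with margin $\varepsilon$, then $R_{\varepsilon/4}(L)\ge c\sqrt L$, where $c$ depends on the world and on $\varepsilon$.

**Sharp fractional rates (Section 3.3).** For every rational $\beta\in(1/2,1)$, we construct a four-action world with $R_\varepsilon(L)=\Theta(L^\beta)$ for all $0<\varepsilon\le1/50$. The hard laws keep the full support, equal linear operators and margin of the source paper's example. A related family attains every real exponent in $[1/2,1]$ as an upper limit.

**A classification in the plane (Section 3.4).** A condition on the orthogonal actions separates the exponents $1/2$ and $1$. Thus three is the least dimension with an intermediate exponent.

## 2 Related work

**Identifiability under behavior data.** Klindt et al. (2026) prove linear identifiability for LeJEPA in isotropic Gaussian worlds. Zhang et al. (2026) study controlled worlds and action excitation. We take the model, the gap, its meaning for encoders and the matched-law question from the source paper.

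**Matched marginals and approximate degree.** Agreement on all small sets of positions is dual to approximation by low-degree polynomials (Bogdanov et al., 2016). The square-root rate for OR is due to Nisan & Szegedy (1994), and we use the explicit witness of Bogdanov et al. (2019). The closest classification is that of Aaronson et al. (2019). They show that regular languages have approximate-degree exponents $0$, $1/2$ or $1$, and that context-free languages have intermediate quantum query exponents. Their trichotomy concerns finite monoids. Our actions can generate infinite matrix semigroups, and intermediate exponents appear already for $3\times3$ contractions.

**Rotations, projections and query algorithms.** Protasov & Jungers (2015) and Varney & Morris (2022) combine a Diophantine rotation with a projection to obtain fractional growth rates for norms of matrix products. Our construction uses the same near-return mechanism, although its products are bounded and the quantity that grows is different. Our estimate for products of projections is a form of the noncommutative union bound (Sen, 2012). Our upper bound uses weighted decision trees (Lin & Lin, 2016; Beigi & Taghavi, 2020; Cornelissen et al., 2022), converted to polynomials by the argument of Belovs & Yolcu (2023). We choose the weights from the energy that the next action could remove.

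## 3 How many positions an audit must inspect

### 3.1 A fixed world and a fixed margin

A *world* is a finite family $(A_a)_{a\in\mathcal A}$ of real $d\times d$ matrices with operator norms $\|A_a\|\le1$. A word $w\in\mathcal A^L$ defines

$$M_w=A_{w_L}\cdots A_{w_1},\qquad D_w=M_wM_w^\top .$$

It sends $X\sim\mathcal N(0,I)$ to $M_wX+\xi$, with independent noise $\xi\sim\mathcal N(0,I-D_w)$. For a state-independent law $q$ on words, put

$$T_1(q)=\sum_wq_wD_w,\qquad T_2(q):Y\mapsto\sum_wq_wD_wYD_w,\qquad \Delta(q)=\lambda_{\min}(T_1(q))-\|T_2(q)\|.$$

Here $T_2$ acts on symmetric matrices with the Frobenius norm. The two operators measure the predictability of linear and quadratic features.

Two laws are *$r$-matched* if their marginals agree on every set of at most $r$ positions. For binary actions, this is the source paper's matching through degree $r$. The audit order $R_\varepsilon(L)$ is the least $r\ge0$ for which no $r$-matched laws on $\mathcal A^L$ satisfy

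$$\Delta(q_+)\ge\varepsilon,\qquad\Delta(q_-)\le-\varepsilon.$$

Thus $0\le R_\varepsilon(L)\le L$, and $R_\varepsilon(L)\ge1$ exactly when both phases occur with margin $\varepsilon$. The *exponent* of the world is

$$\beta=\sup_{\varepsilon>0}\ \limsup_{L\to\infty}\frac{\log(1+R_\varepsilon(L))}{\log L}.$$

**Theorem 1 (The possible exponents).** *The set of exponents of worlds is exactly $\{0\}\cup[1/2,1]$. For worlds of dimension two, it is exactly $\{0,1/2,1\}$. Every value in $[2/3,1]$ occurs in dimension three.*

A world of strict contractions has exponent zero, because its gaps tend uniformly to zero. So does a world with $d=1$, where $\Delta\ge0$ always. The rest of Theorem 1 follows from the next three subsections.

### 3.2 No exponent lies between zero and one half

**Proposition 2 (Square-root lower bound).** *For every world and every $\varepsilon>0$, there is $c>0$ such that, for all $L$,*

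$$R_\varepsilon(L)\ge1\quad\Longrightarrow\quad R_{\varepsilon/4}(L)\ge c\sqrt L .$$

So if both phases persist with a fixed margin at arbitrarily long horizons, then $\beta\ge1/2$. Otherwise $\beta=0$. The proof in Appendix B mixes a positive law with a negative law and erases one of the two. Low-order statistics cannot tell which was erased.

### 3.3 A rotating clock produces fractional exponents

The basic example lives in $\mathbb R^3$. With $\zeta=(1,0,1)^\top/\sqrt2$, its actions are

$$A_{\rm idle}=\begin{pmatrix}\cos\pi\alpha&-\sin\pi\alpha&0\\ \sin\pi\alpha&\cos\pi\alpha&0\\0&0&1\end{pmatrix},\qquad A_{\rm gate}=\operatorname{diag}(-1,0,1)\,A_{\rm idle},$$

$$A_{\rm probe}=\sqrt{9/10}\;\zeta\zeta^\top,\qquad A_{\rm damp}=I/\sqrt2 .$$

The first two coordinates form a clock. A gate reverses its sign relative to the third coordinate. If the clock is at angle $\theta$ from the first axis, the gate also removes energy of order $\theta^2$.

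For $\alpha=\sqrt2$, about $\theta L$ times have angle at most $\theta$. Gates at all of these times remove energy of order at most $\theta^3L$. Taking $\theta$ to be a small multiple of $L^{-1/3}$ leaves room for a parity on order $L^{2/3}$ positions.

The general construction has $m$ clock frequencies and a loss of order $\theta^{2k}$. Let $V$ be the $(k+1)$-dimensional space of homogeneous degree-$k$ polynomials in $\cos\pi\phi$ and $\sin\pi\phi$, with inner product $\int_0^1fg\,d\phi$. Translation $\tau_sf=f(\cdot+s)$ is orthogonal on $V$. Let $P_0$ be the orthogonal projection onto $\{f:f(0)=0\}$. For $\alpha\in\mathbb R^m$, define on $H=V^{\otimes m}$

$$U=\tau_{\alpha_1}\otimes\cdots\otimes\tau_{\alpha_m},\qquad P=P_0^{\otimes m},$$

and let $z$ be the normalization of $(\sin^k\pi\phi)^{\otimes m}$. The *clock world* $\mathcal W(k,\alpha)$ acts on $H\oplus\mathbb R$ by

$$A_{\rm idle}=U\oplus1,\qquad A_{\rm gate}=(-PU)\oplus1.$$

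Its probe and damp actions are as above, with $\zeta=(z\oplus1)/\sqrt2$. Its dimension is $(k+1)^m+1$, and $k=m=1$ gives the basic example.

Write $\|\cdot\|_{\mathbb T}$ for sup-norm distance to $\mathbb Z^m$. The vector $\alpha$ is *badly approximable* if $\inf_{n\ge1}n^{1/m}\|n\alpha\|_{\mathbb T}>0$. Its *approximation exponent* $\omega(\alpha)$ is the supremum of those $\omega$ for which $\|n\alpha\|_{\mathbb T}\le n^{-\omega}$ infinitely often.

**Theorem 3 (Audit order of clock worlds).**

**Matching rates.** *Let $\alpha\in\mathbb R^m$ be badly approximable and let $2k>m$. For every fixed $0<\varepsilon\le1/50$, the world $\mathcal W(k,\alpha)$ satisfies*

$$R_\varepsilon(L)=\Theta\big(L^{2k/(2k+m)}\big)\qquad(L\to\infty).$$

**Dependence on the angle.** *For $m\in\{1,2\}$ and every $\alpha\in\mathbb R^m$, the world $\mathcal W(1,\alpha)$ has exponent*

$$\beta=\frac{2\omega(\alpha)}{2\omega(\alpha)+1},$$

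*read as $1$ when $\omega(\alpha)=\infty$.*

*Both lower bounds are witnessed by full-support laws with $T_1(q_+)=T_1(q_-)$, $\Delta(q_+)>1/50$ and $\Delta(q_-)<-1/50$.*

A rational $a/b\in(1/2,1)$ is obtained from $k=a$ and $m=2(b-a)$. By Jarník's theorem, $\omega(\alpha)$ takes every value in $[1/m,\infty]$. The second part therefore gives all of $[2/3,1]$ in dimension three and all of $[1/2,1]$ in dimension five. In dimension three, almost every $\alpha$ has $\omega(\alpha)=1$ and hence $\beta=2/3$.

The upper bounds cover all word laws, whether or not their linear operators agree. No other schedule of gates, probes and damping improves on the parity construction by more than a constant factor in the first part.

The same rates govern strict contractions as the noise becomes small.

**Corollary 4 (Weak noise).** *Under the assumptions of the first part of Theorem 3, multiply every action by $\sqrt{1-\sigma^2}$. As $\sigma\to0$, the resulting worlds satisfy*

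$$\max_LR_\varepsilon(L)=\Theta\big(\sigma^{-4k/(2k+m)}\big).$$

Appendices C–E prove the theorem and the corollary.

### 3.4 Planar worlds have only three exponents

**Theorem 5 (Planar criterion).** *Let $d=2$.*

**Square-root side.** *Suppose $D_{ua}=D_{ub}$ for every word $u$ and all actions $a,b$ whose matrices are orthogonal. Then $R_\varepsilon(L)\le\sqrt L\,(\log L)^{O(1)}$ for each fixed $\varepsilon>0$, as $L\to\infty$.*

**Linear side.** *Suppose this condition fails, some law has positive gap, and some law has negative gap. Then there are $\varepsilon,c>0$ such that $R_\varepsilon(L)\ge cL$ for all large $L$.*

If either sign never occurs, then $R_\varepsilon(L)=0$. Together with Proposition 2, this leaves only the exponents $0$, $1/2$ and $1$. The world $\{I,\ I/\sqrt2,\ \operatorname{diag}(1,0)\}$ has gaps $1/4$ and $-1$ at every horizon, so its exponent is $1/2$. Adding the coordinate swap makes the exponent $1$.

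The plane is special because a long product of nonorthogonal actions is nearly of rank one. Each further loss of energy is then nearly determined by the recent part of the word. Appendix F gives the proof.

## 4 Discussion and conclusion

The source paper's three-position example extends to a growing number of positions in every world where both phases persist with a fixed margin. The growth has no universal rate, and it can depend on the arithmetic of a single rotation angle.

The results concern exact marginals in a known world. They do not bound the number of samples needed to estimate those marginals. Our fractional examples use four actions, whereas the source paper uses two. Equality of $T_1$ is proved for the clock worlds, but is not asserted in Proposition 2 or Theorem 5. Irrational exponents are attained as upper limits, and the planar square-root bound has logarithmic slack.

## A Guide to the appendix

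Appendix B proves Proposition 2. Appendices C–E treat the clock worlds, and Appendix F treats the plane. These three parts can be read independently.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Constants may depend on the world and on fixed accuracy parameters, but never on $L$. We repeatedly use

$$|\Delta(q)-\Delta(q')|\le\|T_1(q)-T_1(q')\|+\|T_2(q)-T_2(q')\|.\tag{A.1}$$

We also use the following published facts. The last two are needed only in Appendix F.1.

1. **Diophantine approximation.** Badly approximable vectors exist in every $\mathbb R^m$, and $\omega(\alpha)\ge1/m$ always (Schmidt, 1980, Chapter II). Every value in $[1/m,\infty]$ equals $\omega(\alpha)$ for some $\alpha\in\mathbb R^m$ (Jarník, 1931).
2. **Quantum search.** Suppose each of $n\le L$ predicates of a word can be evaluated with bounded error using $Q$ quantum queries to its letters. Then the first or last true predicate can be found, or its absence reported, with $Q\sqrt n\,(\log L)^{O(1)}$ queries and inverse-polynomial error in $L$. This is Grover search (Grover, 1996; Boyer et al., 1998) with binary search and majority voting.
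3. **The polynomial method.** The acceptance probability of a $Q$-query quantum algorithm is a sum of functions that each depend on $O(Q)$ letters (Beals et al., 2001).

## B Proof of the square-root lower bound

Let $p_+,p_-$ be laws on $\mathcal A^L$ with $\Delta(p_+)\ge\varepsilon$ and $\Delta(p_-)\le-\varepsilon$. Put $\eta=\varepsilon/8$.

**Step 1: find an erasing word.** For each word $w$, let

$$E_w=\{x:|M_wx|=|x|\}=\ker(I-M_w^\top M_w).$$

Choose $w$ so that $\dim E_w$ is minimal. For every word $u$ we have $E_{wu}\subseteq E_w$, and minimality gives equality. Hence $M_wE_w$ lies in $E=\bigcap_uE_u$.

Every $M_u$ maps $E$ isometrically into itself, and therefore onto itself. Suppose $y\in E$ is a unit vector. Writing $y=M_ux$ with $x\in E$ gives $D_uy=y$. Then $yy^\top$ is fixed by $T_2(q)$ for every $q$, so every gap is nonpositive. This contradicts $\Delta(p_+)>0$.

Thus $E=0$, so $E_w=0$ and $\|M_w\|<1$. Repeating $w$ gives a word $v$ with $\|M_v\|^2\le\eta$. Its length $b$ depends only on the world and $\varepsilon$.

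**Step 2: hide whether erasure occurs.** We recall the construction of Bogdanov et al. (2019). Let $n=\lfloor L/b\rfloor$ and $r+1=\lfloor\eta\sqrt n/2\rfloor$, with $L$ large. Let $\mathcal H$ consist of the subsets of $\{1,\dots,n\}$ of size less than $(n-r)/2$. On $\{0,1\}^n$, define

$$g(x)=\sum_{S\in\mathcal H}(-1)^{\sum_{i\in S}x_i},\qquad \psi(x)=\frac{(-1)^{\sum_ix_i}\,g(x)^2}{2^n|\mathcal H|}.$$

The degree of $g^2$ is less than $n-r$, so $\psi$ annihilates all functions of at most $r$ bits. Also $\sum_x|\psi(x)|=1$, and

$$\psi(0)=|\mathcal H|/2^n\ge\tfrac12-(r+1)/\sqrt n.$$

Twice the positive and negative parts of $\psi$ are therefore $r$-matched laws $\mu,\nu$ with $\mu(0)\ge1-\eta$ and $\nu(0)=0$.

**Step 3: erase one phase.** Mark $n$ disjoint blocks of length $b$. Let $w[x]$ be the word $w$ with block $i$ overwritten by $v$ whenever $x_i=1$. Define $q_\pm$ as the law of $w[x]$ under

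$$(w,x)\sim\tfrac12\,p_\pm\otimes\mu+\tfrac12\,p_\mp\otimes\nu .$$

For fixed $w$, each letter of $w[x]$ depends on at most one bit of $x$. Hence $q_+$ and $q_-$ are $r$-matched.

If $x\ne0$, then $\|D_{w[x]}\|\le\eta$. It follows that $\|T_j(q_\pm)-\frac12T_j(p_\pm)\|\le\eta$ for $j=1,2$. Thus $\pm\Delta(q_\pm)\ge\varepsilon/2-2\eta=\varepsilon/4$, and $R_{\varepsilon/4}(L)\ge r+1$. Decreasing $c$ covers the finitely many small horizons. ∎

## C Two estimates for the clock

Put $Q=I-P$ and $N=k^m+1$. The first estimate shows that gates are cheap near a return of the clock. The second shows that no state makes $N$ well-separated gates much cheaper.

**Lemma 6 (Loss at a gate).** *There are $c,C>0$, depending only on $k,m$, with the following properties.*

1. *$|QU^tz|\le C\|t\alpha\|_{\mathbb T}^k$ for every integer $t$.*
2. *If $\|(t_i-t_j)\alpha\|_{\mathbb T}\ge\theta>0$ for all distinct $i,j\in\{1,\dots,N\}$, then*
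$$\max_i|QU^{t_i}x|\ge c\,\theta^k|x|\qquad(x\in H).$$
*The same bound holds for matrices with $d$ columns in $H$.*

*Proof.* Let $Q_j$ apply $I-P_0$ to the $j$th tensor factor. These projections commute, and $Q_j\preceq Q\preceq\sum_lQ_l$.

Regard $x\in H$ as a function of $m$ variables. Let $x_j(s)\in V^{\otimes(m-1)}$ be its restriction to $\phi_j=s$. Since $I-P_0$ projects onto the vector representing evaluation at zero, there is $c_k>0$ such that

$$|Q_jU^tx|=c_k|x_j(t\alpha_j)|.\tag{C.1}$$

For $x=z$, this is a constant multiple of $|\sin\pi t\alpha_j|^k$, which proves the first claim.

For the second claim, choose in each coordinate $j$ a maximal subset of the values $t_i\alpha_j\bmod1$ with pairwise distances at least $\theta/2$. Every value is at distance less than $\theta/2$ from a chosen one. Suppose each subset has at most $k$ elements. Then two of the $k^m+1$ points are close to the same chosen value in every coordinate. Their distance is less than $\theta$, a contradiction.

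Some coordinate $j$ therefore has values $s_0,\dots,s_k$ separated by $\theta/2$. Lagrange interpolation in $V$ gives

$$x_j(s)=\sum_{l=0}^kx_j(s_l)\prod_{l'\ne l}\frac{\sin\pi(s-s_{l'})}{\sin\pi(s_l-s_{l'})}.$$

Each sine in a denominator has magnitude at least $\theta$. Hence

$$|x|\le\sup_s|x_j(s)|\le(k+1)\theta^{-k}\max_l|x_j(s_l)|.$$

Now use (C.1). For a matrix, apply the bound to its longest column and divide $c$ by $\sqrt d$. ∎

## D Matched laws in the clock worlds

### D.1 From a surviving parity to opposite phases

A *template* is a word of length $L-2$ in the letters idle and gate, with a nonempty set $S$ of positions left free. For a filling $x$ of the free positions, let $G_x$ be the ordered product of $U$ at each idle and $PU$ at each gate. The filled template acts as $(\pm G_x)\oplus1$, where the sign is the parity of the number of gates.

**Lemma 7 (Parity determines the phase).** *Let $\eta_0=1/2000$. Suppose a unit vector $z'$ satisfies $|G_xz-z'|\le\eta_0$ for every filling $x$. Then there are full-support, $(|S|-1)$-matched laws on $\mathcal A^L$ with equal $T_1$ and $\pm\Delta(q_\pm)>1/45$. In particular, $R_{1/50}(L)\ge|S|$.*

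*Proof.* **Step 1: define the laws.** Let $p_e$ and $p_o$ begin with (idle, probe) and continue with a uniform filling that has an even or odd number of gates, respectively. Define $p'_e,p'_o$ in the same way with the prefix (damp, probe). Let $p_0$ be the single word consisting of one damp followed by idles, so that $D_w=I/2$. Set

$$q_+=\frac{p_e+2p_o+4p'_e+8p_0}{15},\qquad q_-=\frac{3p_e+4p'_o+8p_0}{15}.$$

**Step 2: check the matching.** We have

$$15(q_+-q_-)=2(p_o-p_e)+4(p'_e-p'_o).$$

Even and odd fillings have the same marginal on any set that omits a free position. The laws are therefore $(|S|-1)$-matched. Replacing the initial idle by a damp halves $D_w$, so $T_1(q_+)=T_1(q_-)$ exactly.

**Step 3: compute the gaps.** A word drawn from $p_e$ or $p_o$ has

$$D_w=\tfrac9{10}v_xv_x^\top,\qquad v_x=(\pm G_xz\oplus1)/\sqrt2.$$

First replace $v_x$ by the corresponding vector $v_\pm=(\pm z'\oplus1)/\sqrt2$. These two vectors are orthonormal. Let $\Pi_\pm$ be the mutually orthogonal rank-one projections onto the matrices $v_\pm v_\pm^\top$. Then

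$$15T_2(q_+)=2I+1.62\,(\Pi_++\Pi_-),\qquad15T_2(q_-)=2I+2.43\,\Pi_++0.81\,\Pi_-.$$

Moreover, $15T_1$ is $4I$ plus a positive semidefinite matrix of rank two. Since $d\ge3$, its least eigenvalue is $4$. The two gaps are $0.38/15$ and $-0.43/15$.

Restoring $v_x$ changes $T_1$ by at most $2\eta_0$ and $T_2$ by at most $4\eta_0$. Since $0.38/15-6\eta_0>1/45$, the claimed bounds follow from (A.1). Mixing both laws with the same small amount of the uniform law gives full support and preserves all other claims. ∎

### D.2 A template at every large horizon

Let $J=\lfloor L^{1/(2k+m)}\rfloor$, and divide the torus into $J^m$ cubes of side $1/J$. One cube contains $t\alpha$ for at least $(L-1)/J^m$ indices $0\le t\le L-2$. Subtract the least such index from the others. For large $L$, this gives at least $J^{2k}/2$ indices in $\{1,\dots,L-2\}$ with $\|t\alpha\|_{\mathbb T}\le1/J$.

Let $S$ consist of $\lfloor c'J^{2k}\rfloor$ of them. By Lemma 6, a sufficiently small constant $c'>0$ ensures

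$$\delta:=\sum_{t\in S}|QU^tz|^2\le\eta_0^4/4.$$

Fill every position outside $S$ with idle.

Suppose a filling has gates at $t_1<\dots<t_n$. Put $P_i=U^{-t_i}PU^{t_i}$, $y_0=z$ and $y_i=P_iy_{i-1}$. Then $G_xz=U^{L-2}y_n$. The increments $e_i=(I-P_i)y_{i-1}$ satisfy $\sum_i|e_i|^2=1-|y_n|^2\le1$. Cauchy–Schwarz gives

$$1-\langle y_n,z\rangle=\sum_i\langle e_i,(I-P_i)z\rangle\le\sqrt\delta.$$

Thus $|y_n-z|^2\le2\sqrt\delta\le\eta_0^2$. Lemma 7 applies with $z'=U^{L-2}z$. For every $\alpha$ and all large $L$, we obtain

$$R_{1/50}(L)\ge cL^{2k/(2k+m)}.\tag{D.1}$$

### D.3 A longer template at an unusually close return

Let $k=1$. Then $P=zz^\top$ and $\langle z,U^tz\rangle=\prod_j\cos\pi t\alpha_j$. Fix $0<\omega'<\omega(\alpha)$, and take one of the infinitely many $n$ with $\|n\alpha\|_{\mathbb T}\le n^{-\omega'}$.

Use a template of length $4ns$. For $1\le i\le s$, place a gate at $4ni$ and leave position $4ni-2n$ free. Fill the rest with idle. Each gate occurs $2n$ or $4n$ steps after the previous gate or the start. Hence $G_xz$ is $z$ times a product of at most $2s$ numbers in $[1-Cn^{-2\omega'},1]$.

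For $s=\lfloor c'n^{2\omega'}\rfloor$ with $c'$ small, Lemma 7 applies with $z'=z$. Along the horizons $L=4ns+2$,

$$R_{1/50}(L)\ge cL^{2\omega'/(2\omega'+1)}.\tag{D.2}$$

## E No word law hides the phase from more positions

**What must be proved.** An arbitrary word may place gates at any time and may restart the clock with a probe. We give a decision tree that approximates $M_w$ for every word. Its cost is controlled by the total energy available to the gates, and a tree of low cost cannot separate well-matched laws.

### E.1 Weighted scans

A *scan* is a finite decision tree whose question at step $t$ concerns only $w_t$. The question may depend on earlier answers. Each internal node $u$ has a default answer, denoted $0$, and a weight $b_u\in(0,1]$. The default answer costs $b_u$. Any other answer costs $1/b_u$.

The next lemma is a version of the known decision-tree bounds cited in Section 2. We include a proof by the method of Belovs & Yolcu (2023).

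**Lemma 8 (Cheap scans do not separate matched laws).** *Suppose every word has total cost at most $K$. Let $f(w)\in[0,1]$ depend only on the leaf reached by $w$. For $r\ge1$, any two $2r$-matched laws satisfy*

$$|\mathbb E_qf-\mathbb E_{q'}f|\le8\sqrt{K/r}.$$

*Proof.* Give each node $u$ its own Euclidean space, with orthonormal vectors $e_*$ and $e_s$, one for each answer $s$. Define

$$v_{u,0}=\sqrt{b_u}\,e_*,\qquad y_{u,0}=\sqrt{b_u}\,e_0,$$

$$v_{u,s}=b_u^{-1/2}e_*,\qquad y_{u,s}=e_s+\sqrt{b_u^{-1}-1}\;e_*\qquad(s\ne0).$$

Direct calculation gives

$$\langle v_{u,s},v_{u,s'}\rangle-\langle y_{u,s},y_{u,s'}\rangle=\mathbf 1\{s\ne s'\}.\tag{E.1}$$

In particular, some orthogonal map $O_{u,s}$ sends $v_{u,s}$ to $y_{u,s}$.

Call the direct sum of the node spaces the work space. Let $O_w$ act on each node space by $O_{u,s}$, where $s$ is the answer that $w$ would give at $u$. Each entry of $O_w$ depends on at most one letter. Let $v_w$ be the sum of the vectors $v_{u,s}$ along the path of $w$. Then $|v_w|^2\le K$.

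Take another space with an orthonormal basis indexed by the leaves. Let $\ell_w$ be the basis vector for the leaf of $w$, and fix a unit vector $\xi$ in this space. Two distinct paths separate at exactly one node. By (E.1), the families $(\xi\oplus O_wv_w)_w$ and $(\ell_w\oplus v_w)_w$ have the same Gram matrix. So one orthogonal map $Z$, independent of $w$, sends the first family to the second.

Now take $r$ copies of the leaf space and one work space. For $i=1,\dots,r$, apply $O_w$ to the work space and then apply $Z$ to copy $i$ and the work space. The resulting orthogonal map $C_w$ satisfies

$$C_w(\xi,\dots,\xi,v_w)=(\ell_w,\dots,\ell_w,v_w).$$

Consequently, the unit vector $\psi_w=r^{-1/2}C_w(\xi,\dots,\xi,0)$ is within $2\sqrt{K/r}$ of $r^{-1/2}(\ell_w,\dots,\ell_w,0)$.

Let $F$ multiply each leaf coordinate by its value of $f$ and vanish on the work space. Then

$$|\langle\psi_w,F\psi_w\rangle-f(w)|\le4\sqrt{K/r}.$$

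The quadratic form is a sum of functions of at most $2r$ letters, so it has the same mean under both laws. ∎

### E.2 A scan weighted by energy loss

**Proposition 9 (Upper bound for clock worlds).** *Suppose $\|n\alpha\|_{\mathbb T}\ge c_0n^{-\omega}$ for all $n\ge1$, where $c_0>0$ and $\kappa:=2k\omega>1$. For every $\varepsilon>0$, there is $C$ such that any $\lceil CL^{\kappa/(\kappa+1)}\rceil$-matched laws in $\mathcal W(k,\alpha)$ satisfy*

$$\|T_j(q)-T_j(q')\|<\varepsilon\qquad(j=1,2).$$

*Proof.* Choose a power of two $n$ with $L^{1/(\kappa+1)}\le n<2L^{1/(\kappa+1)}$, and put $\Lambda=n^\kappa$. Then $\Lambda=\Theta(L/n)$ and $\Lambda\ge\sqrt L$.

Call probe and damp the *strict letters*. Fix a small $\eta>0$, and let $J$ be the least integer with $(9/10)^{J/2}\le\eta$. Any word with at least $J$ strict letters has $\|M_w\|\le\eta$.

**Step 1: define the scan.** Maintain a matrix $\widetilde M$, initially $I$. Let $X$ denote its rows in $H$. There are two modes.

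- If $X\ne0$, the scan is *active*. It reads the next letter, with default idle and weight
$$\frac1{1+\Lambda\lambda},\qquad\lambda=|QUX|^2.$$
- If $X=0$, it asks whether the letter is probe, damp or neither. The default is neither, and the weight is $L^{-1/2}$. Idle and gate act identically on $\widetilde M$ in this mode.

After each answer, multiply $\widetilde M$ on the left by the action. If now $|X|<\eta$, set $X=0$. At the $J$th strict letter, set $\widetilde M=0$ and finish with constant questions of weight $1/L$, whose answer is the default.

Once $X=0$, it stays zero until the next strict letter. So at most $J+1$ truncations change it. The final $\widetilde M$ is a contraction determined by the leaf, and

$$\|M_w-\widetilde M\|\le(J+1)\eta.\tag{E.2}$$

The quantity $|\widetilde M|^2$ starts at $d$ and never increases. An active gate reduces it by at least $\lambda$. Therefore

$$\sum_{\text{active gates}}\lambda\le d.\tag{E.3}$$

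**Step 2: count the active gates.** Cut time at the multiples of $n$ and at the first $J$ strict letters. This gives at most $L/n+J+1$ pieces. Consider $N$ consecutive active gates in one piece, at times $t_1<\dots<t_N$, with losses $\lambda_1,\dots,\lambda_N$. No truncation occurs between them.

Let $Y=UX$ be the matrix just before the first projection, so $|Y|\ge\eta$. Apart from its sign, gate $j$ changes the rotated matrix by an amount of norm $\sqrt{\lambda_j}$. Just before projection $i$, the matrix is thus within $\sum_{j<i}\sqrt{\lambda_j}$ of $\pm U^{t_i-t_1}Y$. It follows that

$$|QU^{t_i-t_1}Y|\le\sum_{j\le i}\sqrt{\lambda_j}\le\Big(N\sum_{j=1}^N\lambda_j\Big)^{1/2}.$$

Lemma 6 with $\theta=c_0n^{-\omega}$ now gives $\sum_j\lambda_j\ge c\eta^2/\Lambda$.

Divide the active gates of each piece into groups of $N$ and a remainder. By (E.3), there are $O(\Lambda)$ full groups. The remainders contain $O(L/n+J+1)=O(\Lambda)$ gates. So there are $O(\Lambda)$ active gates in total.

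**Step 3: bound all costs except active idles.** Active gates cost $\sum(1+\Lambda\lambda)=O(\Lambda)$, by Step 2 and (E.3). At most $J$ strict letters are read, each at cost at most $\max(1+\Lambda d,\sqrt L)$. Default answers outside the active mode cost at most $\sqrt L+1$ together. All these costs are $O(\Lambda)$.

**Step 4: bound the active idles.** Every maximal run of active idles starts at time one, after an active gate, or after one of the first $J$ strict letters. So there are $O(\Lambda)$ runs. At step $s$ of a run, $\lambda=|QU^sX|^2$ for a fixed matrix $X$ with $|X|\ge\eta$.

By Lemma 6, there is $c_1>0$ such that any $h$ consecutive steps of a run contain fewer than $N$ steps with $\lambda<c_1h^{-\kappa}$. For integers $1\le h\le n$, this gives

$$\#\{\text{active idles with }\lambda<c_1h^{-\kappa}\}=O(L/h+\Lambda)=O(L/h).$$

An active idle costs at most $\min(1,1/(\Lambda\lambda))$. Those with $\lambda<c_1n^{-\kappa}$ therefore cost $O(L/n)$ in total. Those with $\lambda\ge c_1$ cost $O(L/\Lambda)=O(\Lambda)$.

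Group the others by $c_1(2h)^{-\kappa}\le\lambda<c_1h^{-\kappa}$, for $h=1,2,4,\dots,n/2$. Since $\kappa>1$, their total cost is

$$O\Big(\sum_h\frac Lh\cdot\frac{h^\kappa}{\Lambda}\Big)=O\Big(\frac{Ln^{\kappa-1}}\Lambda\Big)=O(\Lambda).$$

Every word thus has cost at most $K=O(\Lambda)$.

**Step 5: compare the operators.** Put $\widetilde D=\widetilde M\widetilde M^\top$. Apply Lemma 8 to $y^\top\widetilde Dy$ for unit vectors $y$, and to $\langle Y,\widetilde DY\widetilde D\rangle$ for symmetric $Y$ with $|Y|=1$. Both functions take values in $[0,1]$. By (E.2), they differ from the corresponding functions of $D_w$ by at most $4(J+1)\eta$. For $2r$-matched laws,

$$\|T_j(q)-T_j(q')\|\le8(J+1)\eta+8\sqrt{K/r}.$$

Since $J=O(\log(1/\eta))$, we can choose $\eta$ so that the first term is below $\varepsilon/2$. Taking $r$ to be a large constant multiple of $\Lambda$ does the same for the second. ∎

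### E.3 Completing the proofs

*Proof of Theorem 3.* For badly approximable $\alpha$, apply Proposition 9 with $\omega=1/m$. By (A.1), the matched laws have gaps differing by less than $2\varepsilon$. Hence $R_\varepsilon(L)=O(L^{2k/(2k+m)})$, which matches (D.1).

Now let $k=1$ and $m\le2$. Letting $\omega'$ increase to $\omega(\alpha)$ in (D.2) gives the lower bound on $\beta$. This settles the case $\omega(\alpha)=\infty$.

If $\omega(\alpha)$ is finite, no multiple $n\alpha$ with $n\ge1$ is integral. Every $\omega>\omega(\alpha)$ then satisfies the hypotheses of Proposition 9, since $2\omega>2/m\ge1$. Letting $\omega$ decrease to $\omega(\alpha)$ gives the upper bound. The additional properties of the witnesses come from Lemma 7. ∎

*Proof of Corollary 4.* At horizon $L$, the scaling multiplies $T_j$ by $s^j$, where $s=(1-\sigma^2)^L$. If $L>\sigma^{-2}\log(1/\varepsilon)$, every gap is below $\varepsilon$, so $R_\varepsilon(L)=0$. At shorter horizons, the conclusion of Proposition 9 persists because $s\le1$. This proves the upper bound.

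For the lower bound, take $L=\lfloor\sigma^{-2}/2000\rfloor$ and the laws of Appendix D.2. Scaling changes each gap by at most $(1-s)+(1-s^2)\le3/2000$. This is less than $1/45-1/50$. ∎

## F Proof of the planar criterion

### F.1 The square-root side

Under the hypothesis, replacing every orthogonal letter by one fixed orthogonal letter leaves $D_w$ unchanged. This follows by induction from $D_{ua}=A_aD_uA_a^\top$. Make this replacement and call the other letters *events*. There is $s\in(0,1)$ with $|\det A_a|\le s$ for every event $a$.

Fix a unit vector $y$ and a small $\eta>0$. We construct a quantum algorithm that makes $\sqrt L(\log L)^{O(1)}$ queries and accepts with probability within $3\eta$ of $y^\top D_wy$.

This suffices. Two independent runs approximate the product of two such quadratic forms. By polarization, the entries of $T_1$ and $T_2$ are fixed linear combinations of the means of these forms and their products. The polynomial method then shows that $\sqrt L(\log L)^{O(1)}$-matched laws have operators within $O(\eta)$. Now apply (A.1) with $\eta$ small.

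**Step 1: replace each loss by a local one.** Read the word backward. Put $B_t=A_{w_{L+1-t}}^\top$, $x_0=y$ and $x_t=B_tx_{t-1}$. If the event times are $t_1<t_2<\cdots$, then

$$y^\top D_wy=|x_L|^2=\prod_i\rho_i,\qquad\rho_i=\frac{|x_{t_i}|^2}{|x_{t_i-1}|^2},$$

where $0/0$ is read as $0$.

Choose an integer $K\ge1$ with $K=O(\log L)$ and $2s^K/\eta^2\le\eta/L$. For $i\le K$, set $\widetilde\rho_i=\rho_i$. For $i>K$, let $G_i$ be the ordered product of the $B_t$ over $t_{i-K}\le t<t_i$. Choose a leading unit left singular vector $g_i$ of $G_i$ by a fixed rule, and set $\widetilde\rho_i=|B_{t_i}g_i|^2$. This number depends only on the positions and letters of events $i-K,\dots,i$.

Suppose $i>K$ and $|x_{t_i-1}|\ge\eta$. Then $\|G_i\|\ge\eta$, so the second singular value of $G_i$ is at most $s^K/\eta$. The sine of the angle between $x_{t_i-1}$ and $g_i$ is therefore at most $s^K/\eta^2$. It follows that $|\rho_i-\widetilde\rho_i|\le\eta/L$.

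If $|x_{t_i-1}|\ge\eta$ for all $i$, the two products differ by at most $\eta$. Otherwise, stop before the first exceptional index. The partial products are at most $\eta^2$ and $\eta^2+\eta$, and all later factors lie in $[0,1]$. In both cases,

$$\Big|\prod_i\rho_i-\prod_i\widetilde\rho_i\Big|\le2\eta.$$

**Step 2: organize the local factors by scale.** Assign each $i>K$ to the smallest dyadic interval $I$ containing $[t_{i-K},t_i]$. Its $K+1$ events meet both halves of $I$. They are therefore among the last $K$ events of the left half and the first $K$ events of the right half.

At most $2K$ quantum searches find these events, and with them all windows assigned to $I$. So the product $\pi_I$ of the factors assigned to $I$ can be computed with $\sqrt{|I|}(\log L)^{O(1)}$ queries. The product of the first $K$ factors is found by searching for the first $K$ events of the whole sequence.

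**Step 3: sample the product.** Draw independent uniform thresholds $\theta_I\in[0,1]$. For each dyadic length $h\le2L$, search the $O(L/h)$ intervals of that length for one with $\pi_I<\theta_I$. Each length costs $\sqrt L(\log L)^{O(1)}$ queries, and there are $O(\log L)$ lengths.

If no such interval exists, accept with probability $\prod_{i\le K}\rho_i$. Otherwise reject. Up to a search error of at most $\eta$, the acceptance probability is $\prod_i\widetilde\rho_i$. ∎

### F.2 The linear side

Choose orthogonal actions $O=A_a$ and $O'=A_b$, and a word $u$, with $D_{ua}\ne D_{ub}$. Let $\Gamma$ be the compact group generated by $O,O'$. Let $\mathcal N$ be its smallest closed normal subgroup containing $O^{-1}O'$. Then $D_u$ is not invariant under conjugation by $\mathcal N$. Also $O^{-n}M_x\in\mathcal N$ for every $x\in\{a,b\}^n$.

We first show that an audit cannot tell whether a suffix randomizes the state over $\mathcal N$. We then arrange for this randomization to change the phase. Integrals over $\mathcal N$ use Haar probability measure.

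**Lemma 10 (Decay of low-degree coefficients).** *For every polynomial $F$ in the matrix entries, there is $c>0$ such that the part of*

$$x\longmapsto F(O^{-n}M_x)-\int_{\mathcal N}F$$

*of Fourier degree at most $cn$ tends to zero in $L^2$ of the uniform law on $\{a,b\}^n$.*

*Proof.* Write $F(g)=\langle y,\pi(g)v\rangle$, where $\pi$ is a finite direct sum of tensor powers of the defining representation. The subspace $V_0$ fixed by $\mathcal N$ is $\Gamma$-invariant. The component of $v$ in $V_0$ contributes exactly $\int_{\mathcal N}F$, so we may work on $V_0^\perp$.

Put $\pi_\pm=(\pi(O)\pm\pi(O'))/2$ and

$$\Phi(X)=\pi_+^\top X\pi_++\tfrac12\pi_-^\top X\pi_-.$$

Encode the letters by signs, so that $\pi(M_x)$ is the ordered product of the factors $\pi_++x_i\pi_-$. If $v_S$ are the Fourier coefficients of $x\mapsto\pi(M_x)v$, then

$$\sum_S|v_S|^2=|v|^2,\qquad\sum_S2^{-|S|}|v_S|^2=\langle v,\Phi^n(I)v\rangle.\tag{F.1}$$

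The map $\Phi$ preserves positive semidefiniteness and $\Phi(I)\preceq I$. Hence $\Phi^n(I)$ decreases with $n$.

Suppose $\|\Phi^n(I)\|=1$ for every $n$. The eigenspaces for eigenvalue one are nested, so they share a unit vector $v'\in V_0^\perp$. By (F.1), $\pi(M_x)v'$ is independent of $x$ at every length. Thus $\pi(Og)v'=\pi(O'g)v'$ for every product $g$ of $O$ and $O'$. Such products are dense in $\Gamma$, because a closed subsemigroup of a compact group is a group. Every conjugate of $O^{-1}O'$ therefore fixes $v'$. This gives $v'\in V_0$, a contradiction.

So $\|\Phi^{n_0}(I)\|<1$ for some $n_0$. Iterating gives $\|\Phi^n(I)\|\le C4^{-cn}$ for some $c>0$. By (F.1), $\sum_{|S|\le cn}|v_S|^2\le C2^{-cn}|v|^2$. Pairing with $\pi(O^n)y$, whose norm is $|y|$, proves the lemma. ∎

*Proof of the linear side.* **Step 1: hide the randomization.** Let $f_J(g)$ be $(2+\operatorname{tr}g)^J$, normalized to have integral one over $\mathcal N$. It is nonnegative on $O(2)$. As $J\to\infty$, it concentrates at the identity.

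For fixed $J$, put $F_n(x)=f_J(O^{-n}M_x)$. Let $h_n$ be the part of $F_n-1$ of degree at most $cn$, with $c$ from Lemma 10. Write $h_n^\pm$ for its positive and negative parts. The nonnegative densities $F_n+h_n^-$ and $1+h_n^+$ have the same Fourier coefficients through degree $cn$. After normalization, they define $\lfloor cn\rfloor$-matched laws $\mu_n$ and $\nu_n$.

We have $h_n\to0$ in $L^2$. Apply the degree-zero conclusion of Lemma 10 to an arbitrary polynomial, and to its product with $f_J$. This shows that the moments of $O^{-n}M_x$ converge to those of Haar measure under $\nu_n$, and to those of the density $f_J$ under $\mu_n$.

Regard a word law $p$ as a law of matrices $D$. Write $\bar p$ for the law of $gDg^\top$, with $g$ independent and Haar distributed in $\mathcal N$. Take prefix laws $p,p'$ of a common fixed length and $t\in[0,1]$. Compare two mixtures:

- with weight $t$, use $p$ followed by $\mu_n$; otherwise use $p'$ followed by $\nu_n$;
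- use the same prefixes and weights, but always follow them by $\nu_n$.

These mixtures are $\lfloor cn\rfloor$-matched. Conjugating every $D$ by $O^n$ does not change the gap. So, taking $J$ large and then $n$ large, their gaps are arbitrarily close to

$$\Delta\big(tp+(1-t)\bar p'\big)\qquad\text{and}\qquad\Delta\big(t\bar p+(1-t)\bar p'\big).\tag{F.2}$$

It remains to make the first number negative and the second positive.

**Step 2: place the boundary between the two gaps.** Let $p_+,p_-$ have positive and negative gaps. Prepending orthogonal letters does not change $D_w$, so we may give $p_+$, $p_-$ and $u$ a common length. The gap is concave in the law and invariant under conjugation. Hence $\Delta(\bar p_+)\ge\Delta(p_+)>0$.

Put $p_s=(1-s)p_-+sp_+$. If $\Delta(\bar p_-)\ge0$, take $t=1$ and $p=p_s$ with small $s>0$. Continuity gives $\Delta(p_s)<0$, while concavity gives $\Delta(\bar p_s)>0$.

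If $\Delta(\bar p_-)<0$, let $p$ be the point mass at $u$ and let $p'=p_s$. Call the two numbers in (F.2) $\psi(s)$ and $\varphi(s)$. Fix $t>0$ small enough that $\varphi(0)<0<\varphi(1)$.

We claim that $\psi(s)<\varphi(s)$ for every $s$. The second law is the $\mathcal N$-average of the first, and averaging cannot increase $\|T_2\|$. On $T_1$, averaging is a trace-preserving orthogonal projection. The first law has a noninvariant $T_1$, because $D_u$ is not invariant. Averaging therefore strictly shortens its traceless part $T_1^\circ$. In dimension two,

$$\lambda_{\min}(T_1)=\tfrac12\operatorname{tr}T_1-|T_1^\circ|/\sqrt2,$$

which proves the claim.

Let $s_0$ be the largest zero of $\varphi$. Then $\psi(s_0)<0$, so $\psi(s)<0<\varphi(s)$ for $s$ slightly above $s_0$.

In either case, Step 1 gives a fixed $\varepsilon>0$ and, for every large $n$, a $\lfloor cn\rfloor$-matched pair with gaps beyond $\pm\varepsilon$. The horizon is $n$ plus a fixed prefix length, so $R_\varepsilon(L)=\Omega(L)$. ∎
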